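# Recovering a Bregman Divergence from the Factor That Clustering Ignores

Claude

*Autonomous unpublished manuscript*

**Abstract**

The densities of an exponential family can be written as $\exp(-D_\phi(x,\mu))f_\phi(x)$, where $D_\phi$ is a Bregman divergence. The factor $f_\phi$ cancels from the associated clustering algorithms. We ask whether it determines the divergence, and which factors can occur. On the real line we give a complete answer. Viewed as a measure, the factor determines the family, and it is arbitrary apart from having total mass above one, interior atoms below one, and an explicit condition at each end of its support. In every dimension, we classify the regular families whose factor has finite mass. They live on polytopes, the factor determines the family exactly when the polytope is a simplex, and a monotone iteration recovers the divergence at a geometric rate. Finally, for any fixed compact parameter set, every probability distribution is the normalized maximum likelihood distribution of exactly one exponential model.

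## 1 Introduction

Banerjee, Merugu, Dhillon and Ghosh [BMDG03, BMDG05] connect clustering with mixture estimation through the identity

$$p_\mu(x)=\exp(-D_\phi(x,\mu))\,f_\phi(x). \tag{1}$$

Here $p_\mu$ is the density with mean $\mu$ in an exponential family and $D_\phi$ is a Bregman divergence. They show that the divergence determines $f_\phi$. They then have no further use for this factor, since it cancels from both steps of EM.

The factor does matter when two divergences are compared. By (1), the hard clustering loss and the negative log-likelihood differ by the average of $\log f_\phi$ over the data. Differences in loss between two divergences therefore equal differences in negative log-likelihood, on all data, only when the factors agree. The factor is also the maximized likelihood of the observation $x$. When it can be normalized, it gives Shtarkov's normalized maximum likelihood (NML) distribution, and the logarithm of its mass is the minimax regret of the family [Sht87].

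This article studies the inverse problem. *Can two divergences have the same factor, and which functions are factors?* In other words, given a measure $m(dx)=f(x)\,dx$, we look for convex functions $\phi$ such that

$$\int \exp(-D_\phi(x,\mu))\,m(dx)=1\qquad\text{for every }\mu. \tag{2}$$

Divergences of exponential families are rigid objects. For a regular family, $\phi$ is analytic and its conjugate is the logarithm of a Laplace transform. One might expect the factors to be just as constrained. We show that they are almost unconstrained.

* On the real line, the map from families to factors is a bijection onto an explicit class of measures (Theorem 2). No regularity or smoothness is assumed. For example, if $f\ge0$ is locally integrable on an open interval and has infinite integral at both ends, then (2) holds for exactly one Bregman divergence.
* In $\mathbb R^d$, a finite measure is the factor of a regular family exactly when its convex support is a full-dimensional polytope, each vertex has mass one, and every other point has mass less than one. If there are $N$ vertices, the families with this factor form a space of dimension $N-d-1$ (Theorem 1).
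* If the natural parameter is confined to a given compact set, the map from models to NML distributions is a bijection onto all probability distributions on $\mathbb R^d$ (Theorem 3).

The main difficulty is uniqueness on the line, where no boundary values or growth conditions are available. We handle it by showing that the difference of two solutions cannot have a peak of height more than $\log 4$. A refinement of the same estimate then shows that the difference is affine.

Section 2 defines the factor as a measure. Section 3 treats bounded supports and gives the reconstruction algorithm, which section 4 uses to prove the bijection on the line. Section 5 treats compact parameter sets, and section 6 discusses related work.

Throughout, measures are nonnegative Borel measures, $\delta_x$ is the unit mass at $x$, and $g\tau$ is the measure with density $g$ with respect to $\tau$. The Laplace transform of $\tau$ is $L_\tau(\theta)=\int e^{\langle\theta,x\rangle}\tau(dx)$. The *convex support* of a measure is the closed convex hull of its support. A star denotes the Legendre conjugate, and logarithms are natural.

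## 2 Preliminaries

We first recall the facts about exponential families that we need. We then define the factor in a way that covers discrete, continuous and singular families together.

**Definition 1** *A measure $h$ on $\mathbb R^d$ is a **generating measure** if it is not carried by a hyperplane and $\Theta=\{\theta:L_h(\theta)<\infty\}$ has nonempty interior. With $\psi=\log L_h$, its **exponential family** consists of the distributions*

$$P_\theta=e^{\langle\theta,x\rangle-\psi(\theta)}h,\qquad\theta\in\Theta.$$

*The family is **regular** if $\Theta$ is open.*

Let $K$ be the convex support of $h$, and put $\phi=\psi^*$. The following facts are standard [Bar78, Chapters 7 and 9], [Roc70, Section 26].

* The function $\psi$ is lower semicontinuous and convex, so $\phi^*=\psi$.
* The function $\phi$ is finite and continuously differentiable on $\operatorname{int}K$, and infinite outside $K$.
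* For $\mu\in\operatorname{int}K$, the point $\theta=\nabla\phi(\mu)$ lies in $\Theta$, and $\psi(\theta)=\langle\theta,\mu\rangle-\phi(\mu)$. Every $\theta\in\operatorname{int}\Theta$ arises in this way, with $\mu$ the mean of $P_\theta$.
* The function $\phi$ is strictly convex on $\operatorname{int}K$ exactly when the family is *steep*, meaning that $\|\nabla\psi\|\to\infty$ at every boundary point of $\Theta$. This condition is automatic at boundary points outside $\Theta$.

We write $D_\phi(x,\mu)=\phi(x)-\phi(\mu)-\langle x-\mu,\nabla\phi(\mu)\rangle$ whether or not the family is steep.

**Definition 2** *The **Shtarkov measure** of the family is $m=e^{\phi}h$.*

Two generating measures give the same family exactly when they differ by a factor $e^{\ell}$ with $\ell$ affine. Replacing $h$ by $e^\ell h$ replaces $\phi$ by $\phi-\ell$, so $m$ and $D_\phi$ depend only on the family. The measures $m$ and $h$ have the same null sets. Since $e^\phi=\sup_\theta dP_\theta/dh$, we have $m\ge P_\theta$ for all $\theta\in\Theta$. If $\phi$ is finite $h$-almost everywhere, then $h=e^{-\phi}m$ and

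$$P_{\nabla\phi(\mu)}=\exp(-D_\phi(\cdot,\mu))\,m,\qquad \mu\in\operatorname{int}K. \tag{3}$$

Thus $f_\phi$ in (1) is the density of $m$. Table 1 lists some cases.

Table 1: Divergences and factors of some families on the line.

| Family | Support | $D_\phi(x,\mu)$ | $f_\phi(x)$ |
|---|---|---|---|
| Gaussian, variance $s^2$ | $\mathbb R$ | $\frac{(x-\mu)^2}{2s^2}$ | $(2\pi s^2)^{-1/2}$ |
| Gamma, shape $\alpha$ | $(0,\infty)$ | $\alpha\left(\frac x\mu-\log\frac x\mu-1\right)$ | $\frac{\alpha^\alpha e^{-\alpha}}{\Gamma(\alpha)\,x}$ |
| Inverse Gaussian, shape $\lambda$ | $(0,\infty)$ | $\frac{\lambda(x-\mu)^2}{2\mu^2x}$ | $\sqrt{\lambda/(2\pi x^3)}$ |
| Poisson | $\{0,1,2,\dots\}$ | $x\log\frac x\mu-x+\mu$ | $x^xe^{-x}/x!$ |
| Bernoulli | $\{0,1\}$ | $x\log\frac x\mu+(1-x)\log\frac{1-x}{1-\mu}$ | $1$ |

At each finite end of a support in the table, $m$ has either a unit atom or infinite mass. This is a general fact. Recall that $z\in K$ is *exposed* if it is the unique maximizer on $K$ of a linear function.

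**Lemma 1** *If $z$ is an exposed point of $K$, then $e^{-\phi(z)}=h\{z\}$. If $h\{z\}>0$, then $m\{z\}=1$. Otherwise $m\{z\}=0$ and every neighborhood of $z$ has infinite $m$-mass.*

**Proof:** After translating and tilting, we may assume that $z=0$ and that $h$ is finite. Choose $w$ with $\langle w,x\rangle<0$ on $K\setminus\{0\}$. We have $L_h\ge h\{0\}$ everywhere, and $L_h(tw)\to h\{0\}$ as $t\to\infty$. Hence $e^{-\phi(0)}=\inf L_h=h\{0\}$, which gives the stated values of $m\{0\}$.

Let $U$ be an open ball centered at $0$. By compactness of $K\cap\partial U$ and convexity of $K$, there is an $\epsilon>0$ with $\langle w,x\rangle\le-2\epsilon$ on $K\setminus U$. The set $\{\langle w,x\rangle>-\epsilon\}$ has positive $h$-mass. Therefore $P_{tw}(U)\to1$, and so $m(U)\ge1$. If $m\{0\}=0$, this can hold for all $U$ only if $m(U)=\infty$ for all $U$. ∎

## 3 Families with Bounded Support

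In this section, we turn the inverse problem into a fixed point equation, solve the equation by a monotone iteration, and classify the regular families whose Shtarkov measure is finite.

### 3.1 Problem Formulation

For a finite measure $h$ on a compact set $K$, put

$$c_h(x)=\inf_\theta e^{-\langle\theta,x\rangle}L_h(\theta).$$

For a generating measure this is $e^{-\phi(x)}$. The definition gives

$$c_h\le h(K),\qquad e^{\langle\theta,x\rangle}c_h(x)\le L_h(\theta),\qquad L_h\ge\lambda L_g\ \Rightarrow\ c_h\ge\lambda c_g\quad(\lambda\ge0). \tag{4}$$

We want to solve $h=c_hm$. By Lemma 1, this equation says nothing about the weight of $h$ at an exposed atom. We therefore prescribe one part $\omega$ of $h$ directly, and prescribe a Shtarkov measure $\sigma$ for the rest. This leads to the equation

$$h=\Phi(h),\qquad\text{where }\ \Phi(h)=\omega+c_h\,\sigma. \tag{5}$$

We make two assumptions:

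* $\omega$ is finite, and its convex support $K$ is compact with nonempty interior;
* $\sigma$ is a finite measure on $K$, all its atoms have mass less than one, and $c_\omega>0$ holds $\sigma$-almost everywhere.

### 3.2 Reconstruction Algorithm

The map $\Phi$ preserves order, which suggests iterating it from below. The next two propositions show that this solves (5).

**Algorithm 1** Reconstruction from the Factor

> **Input:** Measures $\omega$ and $\sigma$ as in section 3.1.
> **Output:** The solution $h$ of (5) and its convex function $\phi$.
> **Method:**
> Initialize $h_0\leftarrow\omega$
> **for** $t=0,1,2,\dots$ **do**
> &emsp;$\phi_t\leftarrow(\log L_{h_t})^*$
> &emsp;$h_{t+1}\leftarrow\omega+e^{-\phi_t}\sigma$
> **end for**
> return $h=\lim h_t$ and $\phi=\lim\phi_t$

**Proposition 1** *The measures $h_t$ of Algorithm 1 increase to a finite measure $h$, and $h\le\Phi(h)$.*

**Proof:** The sequence increases because $h_0\le h_1$ and $\Phi$ preserves order. We need to bound it.

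Since $\sigma$ is finite, there is an $\alpha\in(0,1)$ that exceeds all its atoms. By compactness, there is an $r>0$ such that every ball of radius $r$ has $\sigma$-mass at most $\alpha$. For large $R$ there is therefore a $\delta>0$ such that

$$\int e^{-R\|x-y\|^2}\sigma(dx)\le\alpha+e^{-Rr^2}\sigma(K)\le1-\delta\qquad\text{for all }y\in\mathbb R^d.$$

Let $W(\theta)=Ae^{\|\theta\|^2/(4R)}$, with $A$ so large that $L_\omega\le\delta W$. If $L_{h_t}\le W$, then $c_{h_t}(x)\le Ae^{-R\|x\|^2}$. Completing the square gives

$$L_{h_{t+1}}(\theta)\le\delta W(\theta)+W(\theta)\int e^{-R\|x-\theta/(2R)\|^2}\sigma(dx)\le W(\theta).$$

By induction, $h_t(K)\le A$ for all $t$. The limit is $h=\omega+(\lim_t c_{h_t})\sigma$, and $\lim_t c_{h_t}\le c_h$. ∎

**Proposition 2** *The limit $h$ is the only finite solution of (5). Moreover, there is a $\rho\in(0,1)$ such that $\phi=(\log L_h)^*$ satisfies*

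$$\phi\le\phi_t\le\phi-\log(1-\rho^{t+1}).$$

**Proof:** Let $g$ be any finite measure on $K$ with $g\le\Phi(g)$. Choose $\epsilon>0$ with $\sigma\{c_\omega<\epsilon\}\le\frac12$. By (4), the function $e^{\langle\theta,x\rangle}c_g(x)$ is at most $L_g(\theta)$ on this set, and at most $g(K)L_\omega(\theta)/\epsilon$ off it. Hence

$$L_g\le L_\omega+\tfrac12L_g+\frac{g(K)\sigma(K)}{\epsilon}L_\omega .$$

It follows that $L_\omega\ge(1-\rho)L_g$ for some $\rho\in(0,1)$.

Suppose that $L_{h_t}\ge\lambda L_g$ with $\lambda\in[0,1]$. Then

$$h_{t+1}\ge\omega+\lambda c_g\sigma=(1-\lambda)\omega+\lambda\Phi(g)\ge(1-\lambda)\omega+\lambda g,$$

and so $L_{h_{t+1}}\ge(1-\rho(1-\lambda))L_g$. By induction,

$$L_{h_t}\ge(1-\rho^{t+1})L_g. \tag{6}$$

Taking $g=h$ gives $(1-\rho^{t+1})c_h\le c_{h_t}\le c_h$. This is the stated rate, and it shows that $h=\Phi(h)$.

If $g$ is any finite solution of (5), then $h_t\le g$ by induction, so $h\le g$. Evaluating (6) at $\theta=0$ gives $h(K)\ge g(K)$. Hence $g=h$. ∎

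### 3.3 Classification Theorem

**Theorem 1** *A finite measure $m$ on $\mathbb R^d$ is the Shtarkov measure of a regular exponential family if and only if its convex support is a $d$-dimensional polytope, $m\{v\}=1$ at every vertex $v$, and $m\{x\}<1$ at every other point.*

*In that case, let $V$ be the set of vertices. For each choice of real values $(\phi(v))_{v\in V}$, exactly one generating measure has these values and Shtarkov measure $m$. The families with Shtarkov measure $m$ are thus parametrized by $\mathbb R^V$ modulo affine functions, a space of dimension $|V|-d-1$. In particular, $m$ determines the family if and only if the polytope is a simplex.*

**Proof:** Let $m$ be the finite Shtarkov measure of a regular family. We first show that $K$ is bounded. If $\Theta\ne\mathbb R^d$, let $\theta_n\in\Theta$ tend to a boundary point of $\Theta$. Then $L_h(\theta_n)\to\infty$ by Fatou's lemma. If $\Theta=\mathbb R^d$ and $K$ is unbounded, let $\theta_n=nw$, where $\langle w,\cdot\rangle$ is unbounded above on $K$. In both cases $P_{\theta_n}(C)\to0$ for every compact set $C$. This gives $m(\mathbb R^d\setminus C)\ge1$ for every $C$, which is impossible for a finite measure.

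So $K$ is compact. By Lemma 1, every exposed point has $m$-mass one, so there are finitely many. A compact convex set is the closed convex hull of its exposed points [Roc70, Section 18]. Hence $K$ is a polytope.

Let $\omega$ be the restriction of $h$ to $V$. For $x\in K$ and any $\theta$, some vertex satisfies $\langle\theta,v-x\rangle\ge0$. Therefore

$$c_\omega(x)\ge\min_{v\in V}\omega\{v\}>0. \tag{7}$$

For $x\in K\setminus V$ we obtain $c_h(x)\ge h\{x\}+c_\omega(x)>h\{x\}$, which says that $m\{x\}<1$.

Conversely, let $m$ have the stated form, and let vertex values $\phi(v)$ be given. Put $\omega=\sum_ve^{-\phi(v)}\delta_v$, and let $\sigma$ be the restriction of $m$ to $K\setminus V$. By (7), the assumptions of section 3.1 hold. A generating measure with Shtarkov measure $m$ has compact support, so it is finite and its family is regular. By Lemma 1 and (7), it has the given vertex values only if it solves (5). For the same reasons, a finite solution of (5) has these vertex values and Shtarkov measure $m$. Proposition 2 supplies exactly one solution.

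Finally, two choices of vertex values give the same family exactly when they differ by an affine function. ∎

The same propositions solve a boundary value problem on any convex body.

**Corollary 1** *Let $K$ be compact and convex with nonempty interior. Let $\omega$ be a finite measure on $\partial K$ with convex support $K$, and let $\sigma$ be a finite measure on $\operatorname{int}K$ with all atoms less than one. Exactly one generating measure on $K$ equals $\omega$ on $\partial K$ and has Shtarkov measure $\sigma$ on $\operatorname{int}K$.*

**Proof:** Since $\omega$ is a generating measure, $c_\omega>0$ on $\operatorname{int}K$. The two requirements are equivalent to (5), and Proposition 2 applies. ∎

**Example 1:** Let $m=\delta_{-1}+\alpha\delta_0+\delta_1$ and $\omega=\delta_{-1}+\delta_1$. The iterates are $\omega+s_t\delta_0$, where $s_{t+1}=\alpha(s_t+2)$. For $\alpha<1$ the weights converge to $2\alpha/(1-\alpha)$, and for $\alpha\ge1$ they diverge. ■

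**Example 2:** The multinomial family lives on the lattice points of a simplex, so its factor determines its divergence, a multiple of the KL-divergence. The values of the factor at the lattice points other than the vertices may be replaced by arbitrary numbers in $[0,1)$, and there is again exactly one family. At the other extreme, all families with support $\{0,1\}^d$ have the factor $f_\phi=1$. They form a space of dimension $2^d-d-1$. ■

## 4 Bijection on the Real Line

In this section $d=1$, and there is no restriction on the family. We identify the conditions that a Shtarkov measure must satisfy, show that it determines its family, and then show that the conditions are sufficient.

### 4.1 Admissible Measures

Let $m$ be a measure on $\mathbb R$ whose support has at least two points. Let $I=(a,b)$ be the interior of its convex support, where $-\infty\le a<b\le\infty$. We say that an integral *diverges at an end* of $I$ if it is infinite over the part of $I$ in every neighborhood of that end.

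**Definition 3** *The measure $m$ is **admissible** if the following hold.*

*(A1) $m(\mathbb R)>1$.*

*(A2) $m$ is finite on compact subsets of $I$, and $m\{x\}<1$ for all $x\in I$.*

*(A3) At a finite end $z$, we have $m\{z\}=0$ if $\int dm$ diverges at $z$, and $m\{z\}=1$ otherwise.*

*(A4) At an infinite end, $\int e^{\epsilon|x|}\,dm$ diverges for every $\epsilon>0$.*

Condition (A3) places no restriction on $m$ inside $I$. It only specifies how $m$ extends to the ends. Condition (A1) follows from the others unless $I=\mathbb R$.

**Proposition 3** *The Shtarkov measure of every exponential family on $\mathbb R$ is admissible. The family is regular if and only if $\int dm$ diverges at every infinite end. It is steep if and only if $\int|x|\,dm$ diverges at every infinite end.*

**Proof:** Condition (A1) holds because $m$ dominates two distinct probability measures. For (A2), note that $h$ is locally finite, $\phi$ is continuous on $I$, and $m\{x\}=P_{\phi'(x)}\{x\}<1$.

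A finite end $z$ is exposed. If $h\{z\}>0$, then $\phi(z)<\infty$ by Lemma 1. By convexity $\phi$ is then bounded above on $I$ near $z$, so $m$ is finite there. Together with Lemma 1, this gives (A3).

It remains to examine the right end, since the left end is symmetric. Let $\theta_+=\sup\Theta$. If $b<\infty$, then $\theta_+=\infty$ and there is nothing to check. Let $b=\infty$.

Suppose first that $\theta_+\notin\Theta$. For fixed $x$ and $\theta_0\in\Theta$, and for $\theta_0\le\theta<\theta_+$, we have

$$P_\theta(-\infty,x]\le e^{(\theta-\theta_0)x}L_h(\theta_0)/L_h(\theta).$$

The right side tends to zero as $\theta\uparrow\theta_+$. This follows from Fatou's lemma if $\theta_+<\infty$, and from $h(x+1,\infty)>0$ if $\theta_+=\infty$. Thus $m(x,\infty)\ge1$ for all $x$. So $\int dm$ diverges at $b$, and so do the other two integrals.

Suppose next that $\theta_+\in\Theta$, and tilt $h$ so that $\theta_+=0$. Then $\phi$ is nonincreasing and is at least $-\psi(0)$. Hence $m$ is comparable to the finite measure $h$ near $b$. Since $L_h(\epsilon)=\infty$ for all $\epsilon>0$, condition (A4) holds. Steepness at $0$ means that $\int x\,dh$ diverges at $b$, which is the same as divergence of $\int x\,dm$. ∎

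By Lemma 1, $\phi$ is finite $h$-almost everywhere on the line, so (3) always applies. We will also use the fact that a lower semicontinuous convex function of one variable is continuous, with values in $(-\infty,\infty]$, on the closure of its domain.

### 4.2 Tail Estimates

For any measure $\tau$ and any $q\in\mathbb R$,

$$\int_{x\ge q}e^{\theta x}d\tau\le e^{(\theta-\theta')q}L_\tau(\theta')\quad(\theta\le\theta'),\qquad \int_{x\le q}e^{\theta x}d\tau\le e^{(\theta-\theta')q}L_\tau(\theta')\quad(\theta\ge\theta'). \tag{8}$$

For $q\in I$, put $E_q(\theta)=e^{\theta q-\phi(q)}$. Then $E_q\le L_h$, with equality at $\theta=\phi'(q)$. Taking $\tau=h$ and $\theta'=\phi'(q)$ in (8) gives the Chernoff bounds

$$\int_{x\ge q}e^{\theta x}dh\le E_q(\theta)\quad(\theta\le\phi'(q)),\qquad\int_{x\le q}e^{\theta x}dh\le E_q(\theta)\quad(\theta\ge\phi'(q)). \tag{9}$$

These bounds let the factor control the curvature of $\phi$.

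**Lemma 2** *Let $p<q$ be points of $I$ with $m(p,q)\le1-\delta$, where $\delta>0$. On $[p,q]$, the function $\phi$ lies at most $\log(2/\delta)$ below its chord.*

**Proof:** Choose $\mu\in(p,q)$ at which $\phi'$ equals the slope of the chord. The largest gap is $G=D_\phi(p,\mu)=D_\phi(q,\mu)$. By (9), the distribution $P_{\phi'(\mu)}$ gives mass at most $e^{-G}$ to each of $(-\infty,p]$ and $[q,\infty)$. It gives mass at most $1-\delta$ to $(p,q)$. Hence $2e^{-G}\ge\delta$. ∎

In the language of [BMDG03], every data set in $[p,q]$ has Bregman information at most $\log(2/\delta)$. Example 1, with $p\to-1$ and $q\to1$, shows that the bound is sharp.

### 4.3 Uniqueness

Let $h_1$ and $h_2$ be generating measures with the same Shtarkov measure $m$, and hence the same interval $I$. Write $L_i$ and $\phi_i$ for the associated functions, and put

$$u=\phi_1-\phi_2 .$$

The function $u$ is continuously differentiable on $I$ and extends continuously to any end that carries an atom of $m$. We have $h_1=e^{-u}h_2$. Our goal is to show that $u$ is affine.

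We may add any affine function to $u$ by changing the generating measure of the first family. We may also replace $u$ by $-u$, or reflect the line. The following lemmas hold after any of these changes.

**Lemma 3** *If $u$ attains its supremum at a point of $I$, then $u$ is constant.*

**Proof:** Let the maximum be attained at $\mu$, and normalize so that $u(\mu)=0$. At $\theta=\phi_1'(\mu)=\phi_2'(\mu)$ we have $L_1(\theta)=L_2(\theta)<\infty$. Since $h_1\ge h_2$, it follows that $h_1=h_2$. Hence $\phi_1=\phi_2$. ∎

The next lemma is the key estimate. It applies to local maxima, and it needs no growth condition on $u$.

**Lemma 4** *Let $y<z$ be points of $I$, and put*

$$M=\max_{[y,z]}u,\qquad B=M-\max\{u(y),u(z)\},\qquad\eta=1-e^{-(\sup_Iu-M)}\in[0,1].$$

*Then $e^B\le1+3\eta$. In particular, $B\le\log4$ and $B\le3(\sup_Iu-M)$.*

**Proof:** We may assume that $B>0$ and $M=0$. The maximum is attained at some $\mu\in(y,z)$.

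Let $(p,q)$ be the largest open subinterval of $I$ that contains $[y,z]$ and on which $u\le0$. If $q<b$, then $u(q)=0$ and $u'(q)\ge0$, and the function $E_q$ is the same for $\phi_1$ and $\phi_2$. If $q=b$, put $E_q=0$. Define $E_p$ in the same way.

Write $h_1-h_2=\tau_+-\tau_-$, where $\tau_+=(e^{-u}-1)_+h_2$ and $\tau_-=(1-e^{-u})_+h_2$. Then $\tau_-\le\eta h_2$, and $\tau_-$ is carried by $\{x<p\}\cup\{x>q\}$. At $\theta_0=\phi_1'(\mu)=\phi_2'(\mu)$ we have $L_1(\theta_0)=L_2(\theta_0)<\infty$. Applying (9) to $h_2$ gives

$$L_{\tau_+}(\theta_0)=L_{\tau_-}(\theta_0)\le\eta\,\big(E_p(\theta_0)+E_q(\theta_0)\big).$$

After a reflection, we may assume that $E_p(\theta_0)\le E_q(\theta_0)$. If $q=b$, both terms vanish and $h_1=h_2$, contrary to $B>0$. So $q<b$ and

$$L_{\tau_+}(\theta_0)\le2\eta E_q(\theta_0). \tag{10}$$

Next let $\theta_1=\phi_1'(q)$. We have $L_1(\theta_1)=E_q(\theta_1)\le L_2(\theta_1)$. Also $h_1-\tau_+=h_2-\tau_-\ge(1-\eta)h_2$, so the Laplace transform of $h_1-\tau_+$ at $\theta_1$ is at least $(1-\eta)E_q(\theta_1)$. Therefore

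$$L_{\tau_+}(\theta_1)\le\eta E_q(\theta_1). \tag{11}$$

Finally let $\theta=\phi_2'(z)$, so that $\theta_0\le\theta\le\phi_2'(q)\le\theta_1$. Split the integral defining $L_{\tau_+}(\theta)$ at $q$. Using (8) with (10) on the left part, and (8) with (11) on the right part, we get $L_{\tau_+}(\theta)\le3\eta E_q(\theta)$. Hence

$$L_1(\theta)\le L_2(\theta)+3\eta E_q(\theta)\le(1+3\eta)L_2(\theta).$$

On the other hand,

$$L_1(\theta)\ge e^{\theta z-\phi_1(z)}=e^{-u(z)}L_2(\theta)\ge e^BL_2(\theta).$$

Since $0<L_2(\theta)<\infty$, the lemma follows. ∎

An infinite end needs one more observation.

**Lemma 5** *If $b=\infty$ and $u$ is bounded, then $\limsup_{x\to a}u(x)=\sup_Iu$.*

**Proof:** Normalize so that $\sup_Iu=0$, and suppose that the upper limit at $a$ is negative. By Lemma 3, $u<0$ on $I$. Fix $x_0\in I$, and choose $c>0$ with $u\le-2c$ on $(a,x_0]$.

For $\epsilon>0$, let $\mu_\epsilon$ maximize $u(x)-\epsilon(x-x_0)$ on $[x_0,\infty)$, and let $M_\epsilon$ be the maximum. As $\epsilon\to0$ we have $M_\epsilon\to0$, and hence $\mu_\epsilon\to\infty$. For small $\epsilon$, therefore, $M_\epsilon>-c$ and the tangent of $u$ at $\mu_\epsilon$ is $\ell(x)=M_\epsilon+\epsilon(x-x_0)$. It satisfies

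$$u-\ell\le0\quad\text{for }x\ge x_0,\qquad u-\ell\le-c+\epsilon(x_0-x)\quad\text{for }x\le x_0 .$$

Let $\mathbf E_\theta$ denote expectation in the first family, and put $\theta_\epsilon=\phi_1'(\mu_\epsilon)$. Since $u-\ell=D_{\phi_1}(\cdot,\mu_\epsilon)-D_{\phi_2}(\cdot,\mu_\epsilon)$, equation (3) gives $\mathbf E_{\theta_\epsilon}[e^{u-\ell}]=1$. The two bounds above then imply

$$\mathbf E_{\theta_\epsilon}\big[e^{\epsilon(x_0-X)}\mid X\le x_0\big]\ge e^c .$$

Fix $\theta_*$ in the interior of the first parameter space. Since $\mu_\epsilon\to\infty$, we have $\theta_\epsilon\ge\theta_*$ for small $\epsilon$. Reweighting a distribution by an increasing function cannot raise the mean of a decreasing function. So the last inequality also holds with $\theta_*$ in place of $\theta_\epsilon$. But its left side then tends to $1$ by dominated convergence, a contradiction. ∎

**Proposition 4** *Two exponential families on $\mathbb R$ with the same Shtarkov measure are equal.*

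**Proof:** *Step 1: $u$ is bounded up to an affine function.* Let $\ell$ be the chord of $u$ over $[y,z]\subset I$. Lemma 4, applied to $u-\ell$ and to $\ell-u$, gives $|u-\ell|\le\log4$ on $[y,z]$. Let $[y,z]$ increase to $I$. The chords stay bounded at any two fixed points, so a subsequence converges to an affine function. After subtracting it, we have $|u|\le\log4$ on $I$.

*Step 2: if $S=\sup_Iu$ is finite and is the upper limit of $u$ at an end, then $u\to S$ at that end.* Suppose this fails. Then for some $c>0$ there are points $y<\mu<z$ near that end with $u(y),u(z)<S-c$ and $u(\mu)>S-c/4$. In Lemma 4 we then have $B>3c/4$ and $3(S-M)<3c/4$, a contradiction.

*Step 3: unbounded intervals.* After a reflection, assume that $b=\infty$. By Lemma 5 and Step 2, $u\to\sup_Iu$ at $a$. The same argument for $-u$ gives $u\to\inf_Iu$ at $a$. So $u$ is constant.

*Step 4: bounded intervals.* Subtract an affine function so that the upper limit of $u$ is zero at both ends. A positive supremum would be attained in $I$, which Lemma 3 rules out. So $\sup_Iu=0$, and Step 2 gives $u\to0$ at both ends. A negative infimum would now be attained in $I$, which Lemma 3 for $-u$ rules out. So $u=0$.

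In both cases the original function $u$ is affine. Hence $h_1=e^{-u}h_2$ and $h_2$ generate the same family. ∎

### 4.4 Existence

We construct a family as a limit of families with bounded support. The argument also shows that the divergence depends continuously on the factor.

**Proposition 5** *Let $m$ be admissible, with interval $I$. Let $m_n$ be the Shtarkov measures of families with intervals $I_n\subseteq I$. Suppose that every compact subset of $I$ lies in $I_n$ for all large $n$, and that $m_n\to m$ vaguely on $I$. Then $m$ is the Shtarkov measure of a family, and the divergences $D_{\phi_n}$ converge to its divergence locally uniformly on $I\times I$.*

**Proof:** Fix $x_0\in I$, and choose generating measures $h_n$ with $\phi_n(x_0)=\phi_n'(x_0)=0$. Then $\phi_n\ge0$, and $h_n$ is a probability measure.

*Step 1: compactness.* Let $x\in I$. By (A2) and vague convergence, there are $r,\delta>0$ such that $[x-2r,x+2r]\subset I_n$ and $m_n[x-2r,x+2r]\le1-\delta$ for all large $n$. By Lemma 2 and convexity, the oscillation of $\phi_n'$ on $[x-r,x+r]$ is at most $2\log(2/\delta)/r$. A finite covering shows that the functions $\phi_n'$ are uniformly bounded on each compact subinterval of $I$, for large $n$.

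Along a subsequence, $\phi_n$ converges locally uniformly on $I$ to a convex function $\phi\ge0$ with $\phi(x_0)=0$, and $h_n$ converges vaguely on $\mathbb R$ to a measure $h$ of mass at most one. On $I$ we have $h=e^{-\phi}m$. Extend $\phi$ by its limits at the finite ends of $I$, and by $+\infty$ beyond them.

*Step 2: the parameter interval.* Put $\theta_+=\infty$ if $b<\infty$, and $\theta_+=\lim_{x\to\infty}\phi(x)/x$ if $b=\infty$. Define $\theta_-$ symmetrically. If $\theta_-=\theta_+$, then $I=\mathbb R$ and $\phi=0$, so $m=h$ has mass at most one. This contradicts (A1). Hence $\theta_-<\theta_+$.

*Step 3: convergence of the conjugates.* Let $\theta\in(\theta_-,\theta_+)$. We claim that $\phi_n^*(\theta)\to\phi^*(\theta)<\infty$. Pointwise convergence on $I$ gives $\liminf\phi_n^*(\theta)\ge\phi^*(\theta)$. For the reverse inequality, fix $\epsilon>0$ and choose $q\in(x_0,b)$ as follows.

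* If $b<\infty$, take $|\theta|(b-q)<\epsilon$. Since $\phi_n$ is nondecreasing to the right of $x_0$, the function $\theta x-\phi_n(x)$ on $[q,\infty)$ exceeds its value at $q$ by at most $\epsilon$.
* If $b=\infty$, take $q$ with $\phi(q)>\theta(q-x_0)$. For large $n$, the concave function $\theta x-\phi_n(x)$ is smaller at $q$ than at $x_0$, so it is nonincreasing beyond $q$.

Choose $p\in(a,x_0)$ in the same way. Up to $\epsilon$, the supremum defining $\phi_n^*(\theta)$ may be taken over $[p,q]$, where the convergence is uniform. This proves the claim.

*Step 4: identification of the limit.* For $\theta\in(\theta_-,\theta_+)$, the transforms $L_{h_n}=e^{\phi_n^*}$ stay bounded at points on both sides of $\theta$. So $e^{\theta x}h_n$ has uniformly small tails, and

$$L_h(\theta)=\lim_nL_{h_n}(\theta)=e^{\phi^*(\theta)}.$$

If $\theta_+<\infty$, then $b=\infty$ and $\phi(x)\le\theta_+(x-x_0)$ for $x\ge x_0$. By (A4), $L_h(\theta)=\infty=\phi^*(\theta)$ for $\theta>\theta_+$. The same holds for $\theta<\theta_-$.

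The lower semicontinuous convex functions $\log L_h$ and $\phi^*$ thus agree off $\{\theta_-,\theta_+\}$, and hence everywhere. So $(\log L_h)^*=\phi$. Since $\phi$ is finite on $I$, the measure $h$ is not a point mass. It is therefore a generating measure with interval $I$. Its Shtarkov measure agrees with $m$ on $I$. Both measures satisfy (A3), so they also agree at the ends.

By Proposition 4, the normalized limit $\phi$ does not depend on the subsequence, so the whole sequence converges. The derivatives converge locally uniformly as well [Roc70, Theorem 25.7], and hence so do the divergences. ∎

### 4.5 Bijection Theorem

**Theorem 2** *The map that sends an exponential family on $\mathbb R$ to its Shtarkov measure is a bijection onto the admissible measures. Regular families correspond to the admissible measures with infinite mass at every infinite end. Steep families correspond to those with infinite first absolute moment at every infinite end.*

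**Proof:** In view of Propositions 3 and 4, only surjectivity remains. Let $m$ be admissible, and choose $a_n\downarrow a$ and $b_n\uparrow b$ inside $I$. By Theorem 1,

$$m_n=\delta_{a_n}+m|_{(a_n,b_n)}+\delta_{b_n}$$

is a Shtarkov measure. Proposition 5 applies to this sequence. ∎

The theorem can be stated directly in terms of divergences, or in terms of NML distributions.

**Corollary 2** *Let $f\ge0$ be locally integrable on an open interval $I$, with $\int f(x)\,dx$ divergent at both ends. Exactly one Bregman divergence, with strictly convex differentiable $\phi$ on $I$, satisfies*

$$\int_I\exp(-D_\phi(x,\mu))f(x)\,dx=1\qquad\text{for all }\mu\in I.$$

**Proof:** The measure $f\,dx$ is admissible and corresponds to a regular family, so existence follows from (3).

Given any solution $\phi$, put $h=e^{-\phi}f\,dx$ and $\psi=\log L_h$. The equation says that $\psi(\phi'(\mu))=\mu\phi'(\mu)-\phi(\mu)$. Thus $\psi$ is the Legendre transform of $\phi$ on the open interval $\phi'(I)$. It follows that $\psi'(\phi'(\mu))=\mu$, and so $\psi^*=\phi$ on $I$. Hence $h$ has Shtarkov measure $f\,dx$, and Theorem 2 gives uniqueness. ∎

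When $Z=m(\mathbb R)$ is finite, the NML distribution of the family is $m/Z$, and its minimax regret is $\log Z$.

**Corollary 3** *Let $Q$ be a probability distribution on $\mathbb R$ other than a point mass.*

*(a) Suppose that its convex support has a finite end. Then $Q$ is an NML distribution if and only if it satisfies (A4) and its finite ends carry equal atoms, strictly heavier than every other point. The family is then unique.*

*(b) Suppose that its convex support is $\mathbb R$. Then $Q$ is an NML distribution if and only if it satisfies (A4). The possible regrets are the numbers $\log Z$ with $Z>1$ and $Z\max_xQ\{x\}<1$, and each belongs to exactly one family.*

**Proof:** Apply Theorem 2 to the finite measures $ZQ$. In case (a), condition (A3) forces $1/Z$ to be the mass of each finite end. ∎

**Example 3:** Each factor in Table 1 characterizes its family among all exponential families on the line. The inverse Gaussian factor has finite mass and infinite first moment at $+\infty$, which recovers the fact that this family is steep but not regular. ■

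**Example 4:** For every $R>0$, exactly one family has the Cauchy distribution as its NML distribution and $R$ as its minimax regret. No family has a Gaussian NML distribution, since (A4) fails. ■

**Example 5:** Let two families on the line have atomless Shtarkov measures $m_1$ and $m_2$. For $c$ near one, $cm_1$ and $m_2/c$ are admissible. Theorem 2 gives a different product family on $\mathbb R^2$ for each such $c$, and all have Shtarkov measure $m_1\otimes m_2$. So uniqueness fails in the plane for every product of two atomless families. ■

## 5 Compact Parameter Sets

A common way to make the Shtarkov measure finite is to restrict the parameter to a compact set [Ris96, Grü07]. In this section, we show that the inverse problem is then uniquely solvable in every dimension, with no condition on the target distribution.

Fix a nonempty compact set $T\subset\mathbb R^d$, not necessarily convex. For a function $g$ on $T$, write $g^T(x)=\sup_{\theta\in T}\{\langle\theta,x\rangle-g(\theta)\}$. A nonzero measure $h$ with $L_h<\infty$ on $T$ defines the model $(P_\theta)_{\theta\in T}$, and two measures define the same model exactly when they are proportional. With $\psi=\log L_h$, the Shtarkov measure of the model is $e^{\psi^T}h$. If its mass $Z$ is finite, dividing by $Z$ gives the NML distribution of the model.

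**Theorem 3** *Every probability distribution $Q$ on $\mathbb R^d$ is the NML distribution of exactly one model with parameter set $T$.*

**Proof:** We begin with a continuity estimate. Suppose that $P_\theta\le AQ$ for all $\theta\in T$, and choose $r$ with $AQ\{\|x\|>r\}\le\epsilon<1$. Then on $T$,

$$0\le\psi(\theta)-\log\int_{\|x\|\le r}e^{\langle\theta,x\rangle}dh\le-\log(1-\epsilon). \tag{12}$$

The subtracted function is $r$-Lipschitz. Hence $\psi$ has a modulus of continuity on $T$, and a bound on its oscillation, that depend only on $A$, $Q$ and $T$.

*Uniqueness.* Let $h_1$ and $h_2$ have Shtarkov measures $Z_1Q$ and $Z_2Q$. By (12), $\psi_1$ and $\psi_2$ are continuous on $T$. In particular $\psi_i^T$ is finite, and $h_i=Z_ie^{-\psi_i^T}Q$.

Rescale $h_1$ so that $\max_T(\psi_1-\psi_2)=0$. Then $\psi_1^T\ge\psi_2^T$, and so $h_1\le(Z_1/Z_2)h_2$. The two Laplace transforms agree at a maximizing point, which gives $Z_1\ge Z_2$. By symmetry $Z_1=Z_2$. Thus $h_1\le h_2$, and equality of the transforms at one point forces $h_1=h_2$.

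*Existence.* It suffices to find a continuous function $g$ on $T$ and a number $Z>0$ with

$$e^{g(\theta)}=Z\int e^{\langle\theta,x\rangle-g^T(x)}Q(dx),\qquad\theta\in T, \tag{13}$$

since $h=Ze^{-g^T}Q$ then has Shtarkov measure $ZQ$.

Suppose first that $Q$ is carried by the ball of radius $r$ about the origin. Let $\Psi(g)$ be the logarithm of the integral in (13). The function $\Psi(g)$ is $r$-Lipschitz, and the map $\Psi$ is nonexpansive in the supremum norm. Fix $\theta_0\in T$. The map $g\mapsto\Psi(g)-\Psi(g)(\theta_0)$ is then a continuous self-map of the compact convex set of $r$-Lipschitz functions that vanish at $\theta_0$. By Schauder's theorem it has a fixed point, which solves (13).

For general $Q$, let $Q_n$ be $Q$ conditioned on the ball of radius $n$, and let $(g_n,Z_n)$ solve (13) for $Q_n$. Adding a constant to $g_n$ preserves the equation, so assume that $\min_Tg_n=0$. With $R=\max_T\|\theta\|$ we have $g_n^T(x)\le R\|x\|$. Evaluating (13) at a minimizer of $g_n$ gives

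$$1\ge Z_n\int e^{-2R\|x\|}Q_n(dx).$$

Hence $Z_n$ is bounded. The members of the $n$th model are dominated by $Z_nQ_n$. So $Z_n\ge1$, and for large $n$ these members are dominated by a fixed multiple of $Q$.

By (12) and the Arzelà–Ascoli theorem, along a subsequence $g_n\to g$ uniformly and $Z_n\to Z\ge1$. Then $g_n^T\to g^T$ uniformly. The integrands in (13) are bounded by $e^{g_n(\theta)}$, and $Q_n\to Q$ in total variation. Therefore $(g,Z)$ solves (13) for $Q$. ∎

## 6 Related Work

The representation (1) appears in [FW00] and is developed in [BMDG03]. The journal version [BMDG05] proves a bijection between regular exponential families and a subclass of Bregman divergences defined through exponential convexity. These papers pass from the divergence to the factor. We know of no earlier treatment of the converse for general factors.

The measure $m$ comes from universal coding [Sht87, Ris96, Grü07]. The closest work there is by Grünwald and Harremoës [GH09], who characterize finiteness of its total mass for left-truncated families on the line. The statements about finite mass in Proposition 3 overlap with their analysis. Our results concern the whole measure, the set of measures that occur, and the recovery of the family.

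The classical way to index families on the line is by the variance function $1/\phi''$ [Mor82, LM90]. It determines the family, but deciding whether a given function is a variance function amounts to recognizing a Laplace transform. The conditions in Definition 3 can usually be checked by inspection. The two descriptions are linked by the saddlepoint approximation $f_\phi\approx(\det\nabla^2\phi)^{1/2}/(2\pi)^{d/2}$ [Dan54]. The families on the line for which this approximation is exact after renormalization, at all sample sizes, are classified in [Dan80, BJ85]. Kontsevich and Odesskii [KO23] study a formal version of that exactness in several variables. Letac, Mattner and Piccioni [LMP18], and Piccioni, Kołodziejek and Letac [PKL20], characterize the Gaussian and gamma families by prescribing a quantile of each member. Those problems have translation or scale invariance, which a general factor lacks.

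The saddlepoint approximation suggests viewing (2) as a nonlocal Monge–Ampère equation. In this analogy, Corollary 1 corresponds to the Dirichlet problem [Gut01], and Theorem 3 to the problem with prescribed gradient image. Algorithm 1 resembles Sinkhorn's scaling iteration [Sin64] and Donaldson's iteration for balanced metrics [Don09]. The proof of Proposition 2 adapts Krasnosel'skii's argument for concave monotone operators [Kra64], and the proof of Theorem 3 follows the usual pattern of nonlinear Perron–Frobenius theory [LN12].

For $d\ge2$ and unrestricted parameters, our classification covers regular families with finite Shtarkov measure. Example 5 shows that uniqueness can fail when the mass is infinite, and we leave open the description of all Shtarkov measures in that case.
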